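\documentclass[a4paper]{amsart}

\newcommand{\zs}{z^{\sigma}}
\newcommand{\Ell}{\Theta_{\mathbf a}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A short proof of the minimax bound on ellipsoids]
{A short proof of the minimax bound for statistical inverse problems
on ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
L.~Ding and P.~Math\'e showed that, for linear ill-posed equations under
Gaussian white noise, the best truncated series estimator attains the
minimax error on ellipsoids up to the factor~$2.2$. We give an elementary
and self-contained proof of this theorem. One explicit element of the
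ellipsoid is equipped with random signs, and the resulting Bayes risk is
bounded from below by a Gaussian integral. Neither the minimax theory on
hyperrectangles nor a numerically computed constant is needed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that an element $x$ is to be recovered from the data
\[
  y^{\sigma}=Tx+\sigma\xi .
\]
Here $T\colon X\to Y$ is a compact linear mapping of Hilbert spaces,
$\xi$ is Gaussian white noise, $\sigma>0$, and $x\perp\ker T$. Write
$Tx=\sum_{j\ge1}s_j\langle x,v_j\rangle u_j$, with orthonormal systems
$(v_j)$, $(u_j)$ and singular numbers $s_1\ge s_2\ge\dots>0$. In the
coordinates $\theta_j=\langle x,v_j\rangle$ the task is to estimate
$\theta\in\ell_2$ from
\begin{equation}\label{eq:model}
  \zs_j=\theta_j+\frac{\sigma}{s_j}\,\xi_j,\qquad j=1,2,\dots,
\end{equation}
where the $\xi_j$ are independent standard normal variables. Prior
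knowledge about the solution takes one of two forms.

\begin{definition}[ellipsoid]
Given $0<Q<\infty$ and weights $0<a_1\le a_2\le\dots$, put
\[
  \Ell=\Bigl\{\theta:\ \sum_{j\ge1}a_j^2\theta_j^2\le Q^2\Bigr\}.
\]
\end{definition}

\begin{definition}[source set]
Given a non-decreasing continuous function $\varphi$ which vanishes at
zero, put $A_\varphi=\{\varphi(T^*T)v:\ \|v\|\le1\}$.
\end{definition}

The minimax error is defined through
\[
  e^2(\Ell,\sigma)=\inf_{\hat\theta}\ \sup_{\theta\in\Ell}
  \E\|\hat\theta(\zs)-\theta\|^2,
\]
where the infimum runs over all measurable estimators. We abbreviate
$\rho_D^2=\sum_{j=1}^{D}s_j^{-2}$, with $\rho_0=0$. The purpose of this
note is a short proof of the following result from~\cite{DM}.

\begin{theorem}[Ding and Math\'e]
For every ellipsoid $\Ell$ and every $\sigma>0$,
\[
  e(\Ell,\sigma)\le
  \inf_{D\ge0}\Bigl(\frac{Q^2}{a_{D+1}^2}+\sigma^2\rho_D^2\Bigr)^{1/2}
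  \le 2.2\,e(\Ell,\sigma).
\]
\end{theorem}

In coordinates, $A_\varphi$ is the ellipsoid with $Q=1$ and
$a_j=1/\varphi(s_j^2)$. If $\varphi(s_j^2)=0$, then $a_j=\infty$ stands
for the constraint $\theta_j=0$, and the proof below applies without
change. This gives the version for source sets.

\begin{corollary}
For every source set $A_\varphi$ and every $\sigma>0$,
\[
  e^2(A_\varphi,\sigma)\le
  \inf_{D\ge0}\bigl\{\varphi^2(s_{D+1}^2)+\sigma^2\rho_D^2\bigr\}
  \le 4.84\,e^2(A_\varphi,\sigma).
\]
\end{corollary}

Section~\ref{sec:proof} contains the complete proof, which uses no result
from the literature. The origin of its ingredients is described in
Section~\ref{sec:discussion}.

\section{Proof of the theorem}\label{sec:proof}

Let
\begin{equation}\label{eq:M}
  M:=\inf_{D\ge0}\Bigl(\frac{Q^2}{a_{D+1}^2}+\sigma^2\rho_D^2\Bigr).
\end{equation}
We verify three facts.
\begin{enumerate}
\item[(i)] Truncation yields $e^2(\Ell,\sigma)\le M$.
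\item[(ii)] If no coordinate of $\tau\in\Ell$ exceeds its noise level,
  then $e^2(\Ell,\sigma)\ge\frac37\|\tau\|^2$.
\item[(iii)] There is such an element with $\|\tau\|^2=M/2$.
\end{enumerate}

Fact (i) is the usual bias-variance bound. For $\theta\in\Ell$ the
estimator $(\zs_1,\dots,\zs_D,0,\dots)$ has mean squared error
\[
  \sum_{j>D}\theta_j^2+\sigma^2\rho_D^2
  \le\frac{Q^2}{a_{D+1}^2}+\sigma^2\rho_D^2 .
\]
The precise form of (ii) is as follows.

\begin{lemma}
Let $\tau\in\Ell$ be finitely supported, with $0\le\tau_j\le\sigma/s_j$
for all~$j$. Then $e^2(\Ell,\sigma)\ge\frac37\|\tau\|^2$.
\end{lemma}

\begin{proof}
In~\eqref{eq:model} take $\theta_j=\varepsilon_j\tau_j$, with fair signs
$\varepsilon_j=\pm1$ which are independent of each other and of the
noise. Every realization of $\theta$ lies in $\Ell$, and a supremum
dominates an average. So it suffices to show that
$\E(\hat\theta_j-\varepsilon_j\tau_j)^2\ge\frac37\tau_j^2$ for every
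estimator $\hat\theta$ and every $j$ with $\tau_j>0$.

Put $t:=s_j\tau_j/\sigma\in(0,1]$ and
$w:=s_j\zs_j/\sigma=t\varepsilon_j+\xi_j$. The data $(\zs_k)_{k\ne j}$ are
independent of $(\varepsilon_j,\xi_j)$. By Fubini's theorem we may hold
them fixed, and then $\hat\theta_j=\tau_j\,g(w)$ for a measurable
function~$g$. Given $\varepsilon_j=\pm1$, the variable $w$ has density
$\eu^{\pm tw-t^2/2}$ with respect to the standard normal law~$\gamma$.
For all real $c$ and $u$,
\[
  \frac{(c-1)^2\eu^{u}+(c+1)^2\eu^{-u}}{2}
  =(c-\tanh u)^2\cosh u+\frac1{\cosh u}\ \ge\ \eu^{-u^2/2},
\]
because $\cosh u\le\eu^{u^2/2}$ (compare the power series). With $c=g(w)$
and $u=tw$ this gives
\[
  \E\bigl(g(w)-\varepsilon_j\bigr)^2
  \ge\eu^{-t^2/2}\int\eu^{-t^2w^2/2}\,d\gamma(w)
  =\frac{\eu^{-t^2/2}}{\sqrt{1+t^2}}
  \ge\frac1{\sqrt{2\eu}}>\frac37 . \qedhere
\]
\end{proof}

For (iii) we may assume that $M>0$. Since $\rho_0=0$ and
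$\rho_n\to\infty$, there is a first index $n\ge1$ with
$\sigma^2\rho_n^2\ge M/2$. Taking $D=n-1$ in~\eqref{eq:M} we get
\[
  \frac{Q^2}{a_n^2}\ge M-\sigma^2\rho_{n-1}^2>\frac M2 .
\]
Define
\begin{equation}\label{eq:tau}
  \tau_j:=\frac{\sqrt{M/2}}{\rho_n\,s_j}\quad(j\le n),
  \qquad \tau_j:=0\quad(j>n).
\end{equation}
Then $\|\tau\|^2=M/2$, and $\tau_j\le\sigma/s_j$ by the choice of~$n$.
Moreover $\tau\in\Ell$, since $\sum_j a_j^2\tau_j^2\le a_n^2M/2<Q^2$.
Hence (i) and the lemma yield
\[
  e^2(\Ell,\sigma)\le M\le\tfrac{14}{3}\,e^2(\Ell,\sigma).
\]
As $14/3<4.84=2.2^2$, the theorem is proved.\qed

\begin{remark}
The range of $D$ is left implicit in~\cite{DM}. The value $D=0$, which
corresponds to the zero estimator, must be admitted if the assertion is to
hold for all $\sigma>0$. Indeed, $e(\Ell,\sigma)\le Q/a_1$, whereas
$\sigma\rho_D\ge\sigma/s_1$ for $D\ge1$. If $\sigma/s_1\le Q/a_1$, then
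the proof also works with the infimum over $D\ge1$. The value $D=0$ was
used only for $n=1$, and in that case
$Q^2/a_1^2\ge\sigma^2\rho_1^2\ge M/2$ holds anyway.
\end{remark}

\section{Discussion and examples}\label{sec:discussion}

The proof in~\cite{DM} adapts the approach of Donoho, Liu and
MacGibbon~\cite{DLM} to unequal variances, and it has three layers. First,
for a bounded normal mean the truncation risk is at most $2.22$ times the
minimax risk. Second, this extends to hyperrectangles, because the minimax
risk is a Bayes risk with a least favorable prior of product form. Both
steps are quoted from~\cite{DLM}. Third, a hardest hyperrectangle in
$\Ell$ is obtained by maximizing a concave functional on a compact set,
and the directional derivatives at the maximizer are used to return to the
ellipsoid. In Section~\ref{sec:proof} the lemma replaces the first two
layers, and formula~\eqref{eq:tau} replaces the third.

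The tools behind the lemma are classical. Averaging over random signs is
Assouad's method~\cite{A}. The Bayes rule $\tanh(tw)$ for a symmetric
two-point prior, and its risk, are familiar from the bounded normal mean
problem, see~\cite{CS,DLM}. Bounding $\cosh$ by a Gaussian is customary in
lower bounds for testing, see e.g.~\cite{LLM}. Here it produces a constant
in closed form which is good enough for the theorem. For equal variances
it is also standard to inscribe a cube at the dimension where bias and
variance cross, see~\cite{BM} and~\cite[Ch.~4]{Ma}. An analogous lower
bound for testing with unequal variances is~\cite[Prop.~3]{LLM}.

Within inverse problems, two studies are closest to our argument. Both
apply Assouad's method with amplitudes proportional to $1/s_j$, as
in~\eqref{eq:tau}, and we transcribe their bounds to the present setting.
Chen and Rei\ss~\cite[Thm.~3.5]{CR} obtain a lower bound of order
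$\sigma^2\rho_m^2$, where $m$ is the largest integer with
$\sigma^2\sum_{j\le m}a_j^2/s_j^2\le Q^2$. Johannes and
Schwarz~\cite[Thm.~2.3]{JS} use the index $k$ which minimizes
$\max\{a_k^{-2},\sigma^2\rho_k^2\}$, and they assume that both terms are
comparable at this index. Our choice differs in that the dimension and the
amplitude are both read off from the target value~$M$, so that no
balancing assumption is needed. The first example shows that this matters.

\begin{example}[rapidly decaying singular numbers]
Let $Q=1$, $a_j=j!$ and $s_j=(j!)^{-2}$. For $N\ge2$ put
$\beta=((N+1)!)^{-2}$, and consider the noise level $\sigma=\beta/N!$.
From $\rho_N^2\le2(N!)^4$ and $\rho_{N+1}^2>((N+1)!)^4$ we obtain
\[
  \sigma^2\rho_N^2\le\frac{2\beta}{(N+1)^2},\qquad
  \sigma^2\rho_{N+1}^2>a_N^{-2}>\beta=a_{N+1}^{-2}.
\]
Thus $\beta\le M\le2\beta$, and the squared minimax error is of
order~$\beta$. On the other hand $k=N$, and $m\le N$ because
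$\sigma^2a_{N+1}^2/s_{N+1}^2=(N+1)^2$. Both lower bounds just described
are therefore at most of order $\sigma^2\rho_N^2=O(\beta/N^2)$.
\end{example}

The argument in~\cite{DM} actually leads to the factor $4.44$ for the
squared errors, a little below the stated $4.84$. Applying the lemma to
another element improves on this value as well.

\begin{example}[a smaller constant]
Assume $M>0$, and put
\[
  r_j:=\min\{\sigma^2\rho_j^2,\ 5M/8\}\quad(j\ge0),\qquad
  \tau_j:=\sqrt{r_j-r_{j-1}}\quad(j\ge1).
\]
Then $\tau$ is finitely supported, $\tau_j\le\sigma/s_j$, and
$\|\tau\|^2=5M/8$. If $\tau_j>0$, then $r_{j-1}=\sigma^2\rho_{j-1}^2$, so
that $Q^2/a_j^2\ge M-r_{j-1}$ by~\eqref{eq:M}. Consequently
\[
  \frac1{Q^2}\sum_{j\ge1}a_j^2\tau_j^2
  \le\sum_{j\ge1}\frac{r_j-r_{j-1}}{M-r_{j-1}}
  \le\int_0^{5M/8}\frac{dr}{M-r}=\log\frac83<1 .
\]
Hence $\tau\in\Ell$, and the lemma gives
$M\le\frac{56}{15}\,e^2(\Ell,\sigma)$. The theorem therefore holds with
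$1.94$ in place of $2.2$, and the corollary with $3.74$ in place
of~$4.84$.
\end{example}

\begin{thebibliography}{9}

\bibitem{A}
P.~Assouad.
Deux remarques sur l'estimation.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.

\bibitem{BM}
L.~Birg\'e and P.~Massart.
Gaussian model selection.
\emph{J. Eur. Math. Soc.}, 3:203--268, 2001.

\bibitem{CS}
G.~Casella and W.~E. Strawderman.
Estimating a bounded normal mean.
\emph{Ann. Statist.}, 9:870--878, 1981.

\bibitem{CR}
X.~Chen and M.~Rei\ss.
On rate optimality for ill-posed inverse problems in econometrics.
arXiv:0709.2003, 2007.

\bibitem{DM}
L.~Ding and P.~Math\'e.
Minimax rates for statistical inverse problems under general source
conditions.
arXiv:1707.01706, 2017.

\bibitem{DLM}
D.~L. Donoho, R.~C. Liu, and B.~MacGibbon.
Minimax risk over hyperrectangles, and implications.
\emph{Ann. Statist.}, 18:1416--1437, 1990.

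\bibitem{JS}
J.~Johannes and M.~Schwarz.
Adaptive Gaussian inverse regression with partially unknown operator.
arXiv:1204.1226, 2012.

\bibitem{LLM}
B.~Laurent, J.-M. Loubes, and C.~Marteau.
Non asymptotic minimax rates of testing in signal detection with
heterogeneous variances.
\emph{Electron. J. Stat.}, 6:91--122, 2012.

\bibitem{Ma}
P.~Massart.
\emph{Concentration Inequalities and Model Selection}.
Lecture Notes in Math. 1896, Springer, Berlin, 2007.

\end{thebibliography}

\end{document}
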